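# A Short Proof of the Bounds for Lossy Source Coding with Reconstruction Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kittichokechai, Oechtering, and Skoglund gave inner and outer bounds on the rate-distortion-equivocation region for finite-alphabet memoryless sources when the output of a stochastic decoder must be hidden from an eavesdropper. We give a shorter, self-contained proof of both bounds. For auxiliary random variables that are functions of the source, the inner bound follows from Slepian-Wolf coding and one chain rule. A functional representation lemma, proved here from Jensen's inequality, reduces the general case to this one. In the outer bound, one auxiliary random variable can be fixed in advance, and a single telescoping sum remains. The same tools recover the results for causal reconstruction, memoryless reconstruction, and privacy at a helper.

## I. Introduction

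A user who acts on received data may want that action to stay private even when the data travel over a public link. Kittichokechai, Oechtering, and Skoglund [1] call this *end-user privacy* and study it in the Wyner-Ziv setting [2]. An encoder describes a source $X^n$ by a message $W$. A decoder with side information $Y^n$ produces a possibly random reconstruction $\hat X^n$. Privacy against an eavesdropper holding $Z^n$ is measured by $H(\hat X^n|W,Z^n)/n$.

The main result of [1], its Proposition 1, bounds the resulting tradeoff for i.i.d. sources on finite alphabets. Its inner bound is proved with a superposition codebook, joint-typicality encoding and decoding, two lemmas that convert typicality into entropy estimates, and a long expansion of the equivocation. Its outer bound tracks three auxiliary random variables through two Csiszár sum identities.

The entropy estimates are needed because the selected codewords are not i.i.d. In this work, we analyze a code only when the auxiliary random variables are functions of the source. The auxiliary sequences are then exactly i.i.d., and the equivocation bound takes three lines. General auxiliary random variables are reached by time-sharing among such functions on blocks.

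### A. Overview of Problem Settings and Organization

- Section II treats privacy at the eavesdropper. The main result is Proposition 1, proved in Appendices A–C, with the cardinality reduction in Appendix F. The section also covers causal and memoryless reconstruction.
- Section III treats privacy at the helper, and Section IV gives a binary example.

Our contribution is the proof. We do not close the gap between the inner and outer bounds.

### B. Related Work

Secrecy of a reconstruction was studied by Merhav [3] and by Schieler and Cuff [4]. Prabhakaran and Ramchandran [5] and Gündüz et al. [6] studied the secrecy of lossless coding with side information. Villard and Piantanida [7] treated the lossy case with the type of layered code used in [1].

Kittichokechai and Caire [8] applied that code to remote sources. They note that a bin index is nearly independent of the decoder's side information, which is the fact behind our Lemma 1. They also determine the optimal equivocation of $Y^n$ [8, Remark 4]. Our quantity $\Psi$ is their expression plus a term for the decoder's randomness. Later work on related problems [9], [10] uses output statistics of random binning, with additional public indices that must afterwards be removed. We know of no other proof of Proposition 1 than that of [1].

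Lemma 2 is a weak form of the strong functional representation lemma of Li and El Gamal [11], which extends work of Harsha et al. [12]; see [13] for a sharp version. The construction with exponential random variables is from [11, Remark 1]. The idea of using such a representation to reduce one coding theorem to a simpler one is also from [11]. The form we need follows from a single moment estimate of Donsker-Varadhan type, and we use it to preserve equivocation as well as rate. In the converse, $T_i$ and $U_i$ are those of [1], and the telescoping sum is a form of the Csiszár-Körner identity [14].

Logarithms are natural, and $Y^{n\setminus i}=(Y^{i-1},Y_{i+1}^n)$.

## II. End-user Privacy at Eavesdropper

### A. Problem Formulation

The model is that of [1]. All alphabets are finite, and the triples $(X_i,Y_i,Z_i)$ are i.i.d. with law $P_{X,Y,Z}$. Fix a function $F:\mathcal X\times\mathcal Y\to\mathcal F$ and a distortion measure $d:\mathcal F\times\hat{\mathcal X}\to[0,\infty)$.

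**Definition 1.** A code of length $n$ has a deterministic encoder $W=f(X^n)\in\mathcal W$ and a stochastic decoder $p(\hat x^n|w,y^n)$.

**Definition 2.** A triple $(R,D,\Delta)$ is *achievable* if, for every $\delta>0$ and every large enough $n$, some code satisfies
$$\frac1n\log|\mathcal W|\le R+\delta,\qquad \frac1n\sum_{i=1}^nE\,d(F(X_i,Y_i),\hat X_i)\le D+\delta,\qquad \frac1nH(\hat X^n|W,Z^n)\ge\Delta-\delta .$$
The achievable triples in $\mathbb R_+^3$ form the region $\mathcal R_{\rm eve}$.

### B. Result

We consider laws on finite alphabets of the form
$$P_{X,Y,Z}\,P_{U|X}\,P_{T|U}\,P_{\hat X|U,Y}.\tag{1}$$
Such a law is *nested* if $T$ is a function of $U$. Write $\bar d=E\,d(F(X,Y),\hat X)$.

**Definition 3.** The set $\mathcal R_{\rm in}^{\rm(eve)}$ consists of the triples in $\mathbb R^3_+$ that satisfy, for some law (1),
$$R\ge I(X;U|Y),\qquad D\ge\bar d,\tag{2}$$
$$\Delta\le\Phi\triangleq H(\hat X|U,Y)+I(\hat X;Y|T)-I(\hat X;Z|T)-I(U;Z|T,Y,\hat X).\tag{3}$$
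The set $\mathcal R_{\rm out}^{\rm(eve)}$ consists of those that satisfy (2) and
$$\Delta\le H(\hat X|U,Y)+I(V,\hat X;Y|T)-I(V,\hat X;Z|T)\tag{4}$$
for some $P_{X,Y,Z}P_{U|X}P_{T|U}P_{V,\hat X|U,Y}$ with $H(T|U)=H(T|V)=0$.

**Proposition 1 (Inner and outer bounds [1]).** We have
$$\mathcal R_{\rm in}^{\rm(eve)}\subseteq\mathcal R_{\rm eve}\subseteq\mathcal R_{\rm out}^{\rm(eve)}.$$
Each inclusion holds with or without the restrictions $|\mathcal T|\le|\mathcal X|+5$ and $|\mathcal U|\le(|\mathcal X|+5)(|\mathcal X|+4)$ of [1].

*Proof.* See Appendix A. The argument rests on two other expressions for $\Phi$:
$$\Phi=H(\hat X|T,Z)-I(U;\hat X,Z|T,Y),\tag{5}$$
$$\Phi=\underbrace{H(\hat X,Z|U,Y)+H(Y|T)-H(Z|T)}_{\triangleq\,\Psi}-H(Y|T,Z,\hat X).\tag{6}$$
A Slepian-Wolf code achieves (5) when $U$ and $T$ are functions of $X$. Expression (6) carries this over to general laws. The converse is proved with $\Psi$ in place of the right side of (4). ∎

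Expression (5) explains the last term of (3), whose meaning was left unclear in [1]. If $T$ is conceded to the eavesdropper, its uncertainty is $H(\hat X|T,Z)$. The rest of the message is a function of $U$ that is nearly independent of $(T,Y)$, so it reveals at most $I(U;\hat X,Z|T,Y)$.

**Remark 1.** The proof shows that every achievable triple satisfies (2) and $\Delta\le\Psi$ for a nested law with $|\mathcal T|\le|\mathcal X|+3$ and $|\mathcal U|\le(|\mathcal X|+3)^2$. This outer bound is at least as tight as (4) and does not involve $V$. By (6), it differs from the inner bound only in the term $H(Y|T,Z,\hat X)$.

### C. Causal Side Information

A decoder is *causal* if it draws $\hat X_i$ from $p_i(\hat x_i|w,y^i,\hat x^{i-1})$, and *memoryless* if it draws $\hat X_i$ from $p_i(\hat x_i|w,y_i)$.

**Definition 4.** The set $\mathcal R_{\rm in}^{\rm(eve,causal)}\subseteq\mathbb R_+^3$ is given by
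$$R\ge I(X;U),\qquad D\ge\bar d,\qquad\Delta\le H(\hat X|U,Z)$$
for some law (1) with $|\mathcal U|\le|\mathcal X|+3$. For $\mathcal R_{\rm out}^{\rm(eve,causal)}$, the last constraint is $\Delta\le H(\hat X|T,Z)$, and any nested law on finite alphabets is allowed.

**Proposition 2 (Inner and outer bounds [1]).** With causal decoders, $\mathcal R_{\rm in}^{\rm(eve,causal)}\subseteq\mathcal R_{\rm eve}\subseteq\mathcal R_{\rm out}^{\rm(eve,causal)}$.

**Proposition 3 (Rate-distortion-equivocation region [1]).** With memoryless decoders, $\mathcal R_{\rm eve}=\mathcal R_{\rm in}^{\rm(eve,causal)}$.

*Proof.* See Appendix D. The reduction is the same as for Proposition 1, but $U$ is compressed without side information. ∎

### D. Special Case: End-user Privacy at the Encoder

Since $H(\hat X^n|W,X^n)=H(\hat X^n|X^n)$, taking $Z=X$ in Propositions 1–3 gives the results for privacy against the encoder.

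## III. End-user Privacy at Helper

### A. Problem Formulation

The curious party now sees only $Y^n$. The region $\mathcal R_{\rm help}$ is given by Definition 2 with $H(\hat X^n|Y^n)$ as the equivocation.

### B. Result

**Definition 5.** The sets $\mathcal R_{\rm in}^{\rm(help)},\mathcal R_{\rm out}^{\rm(help)}\subseteq\mathbb R_+^3$ are given by (2) together with, respectively,
$$\Delta\le H(\hat X|U,Y)+I(X;\hat X|Y)\qquad\text{and}\qquad\Delta\le H(\hat X|U,Y)+I(X;V,\hat X|Y),$$
for some $P_{X,Y}P_{U|X}P_{V,\hat X|U,Y}$ with $|\mathcal U|\le|\mathcal X|+3$.

**Proposition 4 (Inner and outer bounds [1]).** We have $\mathcal R_{\rm in}^{\rm(help)}\subseteq\mathcal R_{\rm help}\subseteq\mathcal R_{\rm out}^{\rm(help)}$.

*Proof.* See Appendix E. The code is that of Proposition 1 with $T$ constant, and $V=U$ suffices in the converse. ∎

## IV. Binary Example

Let $X$ be a uniform bit, let $Y$ be its output through a BSC($p$), and let $Z$ be constant. Take Hamming distortion, $U=X$, and $\hat X=F(X,Y)$. The rate is the binary entropy $h(p)$ and the distortion is zero. From (5), $\Phi$ takes the following values.

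| | $T$ constant | $T=X$ |
|---|---|---|
| $F=X$ | $\log2-h(p)$ | $0$ |
| $F=X\oplus Y$ | $0$ | $h(p)$ |

In all four cases, the encoder sends one Slepian-Wolf index of $X^n$. Here $T$ only records what the analysis concedes to the eavesdropper, and the better choice depends on $F$.

## V. Conclusion

The inner bounds of [1] follow from lossless coding of functions of source blocks, combined with time-sharing. The outer bounds follow with explicit choices of $V$. For a general decoder facing an eavesdropper, the term $H(Y|T,Z,\hat X)$ still separates the two bounds.

## Appendix A: Proof of Proposition 1

### Identities (5) and (6)

Under (1), $T-U-(X,Y,Z,\hat X)$ is a Markov chain. The first three terms of (3) therefore sum to
$$H(\hat X|U,Y)-H(\hat X|T,Y)+H(\hat X|T,Z)=H(\hat X|T,Z)-I(U;\hat X|T,Y),$$
and the chain rule gives (5). For (6), substitute into (5) the identities
$$I(U;\hat X,Z|T,Y)=H(\hat X,Z|T,Y)-H(\hat X,Z|U,Y),$$
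$$H(Y|T)+H(\hat X,Z|T,Y)=H(Z|T)+H(\hat X|T,Z)+H(Y|T,Z,\hat X).$$
Both sides of the second equal $H(\hat X,Y,Z|T)$.

### Inner bound

We allow $\Delta<0$, in which case the privacy constraint is empty. The set of achievable triples is closed by definition. When codes are run on disjoint segments, their log message sizes, total distortions, and equivocations add. Hence the set is convex.

We may also treat $k$ source symbols as one, with the distortion summed over the block. A triple achievable for this block source is, after division by $k$, achievable for the original source. The fewer than $k$ leftover symbols receive a fixed reconstruction.

We use two lemmas, proved in Appendices B and C.

**Lemma 1.** For a nested law in which $U$ is a function of $X$, the triple $(I(X;U|Y),\bar d,\Phi)$ is achievable.

**Lemma 2.** Let $P_{A,B}$ be a law on finite alphabets, let $A\sim P_A$, and let $0<\eta\le1$. There is a random map $S:\mathcal A\to\mathcal B$, independent of $A$, such that $B=S(A)$ satisfies $(A,B)\sim P_{A,B}$ and
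$$I(S;B)\ge(1-\eta)H(B|A)-\log(1/\eta).$$

Fix a law (1). Replacing $U$ by $(T,U)$ changes neither (2) nor (3), so assume it is nested. Boldface letters denote blocks of length $k$.

Apply Lemma 2 with $\eta=1/k$ to the i.i.d. laws of $(\mathbf X,\mathbf T)$ and of $((\mathbf X,\mathbf T),\mathbf U)$. Take the resulting maps $S_1,S_2$ and the source block $(\mathbf X,\mathbf Y,\mathbf Z)$ mutually independent, and put
$$S=(S_1,S_2),\qquad\mathbf T=S_1(\mathbf X),\qquad\mathbf U=S_2(\mathbf X,\mathbf T).$$
Draw $\hat{\mathbf X}$ from $(\mathbf U,\mathbf Y)$ through the memoryless channel $P_{\hat X|U,Y}$. The six blocks then have exactly the $k$-fold product of the law (1).

Since $S$ is independent of the source block, and $(S,\mathbf X)$ determines $\mathbf T$ and $\mathbf U$,
$$I(S;\mathbf X,\mathbf Y,\mathbf T)=kH(T|X),\qquad I(S;\mathbf X,\mathbf Y,\mathbf Z,\mathbf U,\hat{\mathbf X})=kH(U|X).$$
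By Lemma 2, nestedness, and the independence of $S_1$ and $S_2$,
$$\begin{aligned}
I(S;\mathbf T)&\ge I(S_1;\mathbf T)\ge(k-1)H(T|X)-\log k,\\
I(S;\mathbf U)&\ge I(S_1;\mathbf T)+I(S_2;\mathbf U)\ge(k-1)H(U|X)-2\log k .
\end{aligned}$$
Subtracting, and writing $c_k=H(U|X)+2\log k$, we obtain
$$I(S;\mathbf X,\mathbf Y|\mathbf T)\le c_k,\qquad I(S;\mathbf X,\mathbf Y,\mathbf Z,\hat{\mathbf X}|\mathbf U)\le c_k.\tag{7}$$

The variable $S$ takes finitely many values. Given any value of positive probability, the source block keeps its law, $\mathbf U$ is a function of $\mathbf X$, and $\mathbf T$ is a function of $\mathbf U$. So Lemma 1 applies to the block source. By convexity, the average over $S$ of the resulting triples is achievable, with a deterministic encoder.

This average has distortion $k\bar d$. By (7), its rate is
$$I(\mathbf X;\mathbf U|\mathbf Y,S)\le I(\mathbf X;\mathbf U,S|\mathbf Y)\le kI(X;U|Y)+c_k .$$
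By (6), its equivocation is
$$H(\hat{\mathbf X},\mathbf Z|\mathbf U,\mathbf Y,S)+H(\mathbf Y|\mathbf T,S)-H(\mathbf Z|\mathbf T,S)-H(\mathbf Y|\mathbf T,\mathbf Z,\hat{\mathbf X},S)\ \ge\ k\Phi-2c_k .$$
Indeed, conditioning on $S$ lowers each of the first two entropies by at most $c_k$, by (7), and it cannot raise the last two. Divide by $k$ and let $k\to\infty$. Since $c_k/k\to0$, the triple $(I(X;U|Y),\bar d,\Phi)$ is achievable.

### Outer bound

Take a code as in Definition 2, and set
$$T_i=(W,Z^{i-1},Y_{i+1}^n),\qquad U_i=(T_i,Y^{i-1}).$$
The chain $U_i-X_i-(Y_i,Z_i)$ holds because $U_i$ is a function of $X_i$ and the source triples at other times. The chain $\hat X_i-(U_i,Y_i)-(X_i,Z_i)$ holds because $(U_i,Y_i)=(W,Y^n,Z^{i-1})$ and the decoder uses only $(W,Y^n)$.

Since the source is memoryless,
$$\log|\mathcal W|\ge I(W;X^n,Z^n|Y^n)=\sum_iI(W,X^{i-1},Z^{i-1},Y^{n\setminus i};X_i,Z_i|Y_i)\ge\sum_iI(U_i;X_i|Y_i).$$
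For the equivocation, we add $Y^n$ to the protected sequence:
$$\begin{aligned}
H(\hat X^n|W,Z^n)&\le H(\hat X^n,Y^n|W,Z^n)\\
&=H(\hat X^n,Z^n|W,Y^n)+H(Y^n|W)-H(Z^n|W)\\
&\le\sum_i\big[H(\hat X_i,Z_i|U_i,Y_i)+H(Y_i|T_i)-H(Z_i|T_i)\big].
\end{aligned}$$
The last step applies the chain rule to the first term. The other two terms come from the telescoping sum of
$$H(Y_i|T_i)-H(Z_i|T_i)=H(Z^{i-1},Y_i^n|W)-H(Z^i,Y_{i+1}^n|W).$$

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $T=(Q,T_Q)$, $U=(Q,U_Q)$, and $(X,Y,Z,\hat X)=(X_Q,Y_Q,Z_Q,\hat X_Q)$. This is a nested law (1) with
$$R+\delta\ge I(X;U|Y),\qquad D+\delta\ge\bar d,\qquad\Delta-\delta\le\Psi .$$
By Appendix F, we may take $|\mathcal T|\le|\mathcal X|+3$, $|\mathcal U|\le(|\mathcal X|+3)^2$, and $\delta=0$.

Finally, choose $V=(T,Y)$. It is a function of $(U,Y)$ and determines $T$, so it is admissible. The right side of (4) becomes
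$$H(\hat X|U,Y)+H(Z|T,Y,\hat X)+H(Y|T)-H(Z|T).$$
This is at least $\Psi$, because $H(Z|T,Y,\hat X)\ge H(Z|U,Y,\hat X)$. ∎

## Appendix B: Proof of Lemma 1

We use the Slepian-Wolf theorem [15] in the following form. *For i.i.d. finite-valued pairs $(A_i,B_i)$, there is a function of $A^n$ with at most $e^{nH(A|B)+o(n)}$ values from which, together with $B^n$, one can recover $A^n$ with error probability $o(1)$.*

(For completeness, list the sequences with $p(a^n|B^n)\ge1/L$, where $L=e^{nH(A|B)+n^{2/3}}$. The list has at most $L$ members, and it contains $A^n$ with probability $1-o(1)$ by Chebyshev's inequality. A uniformly random function with $\lceil nL\rceil$ values confuses $A^n$ with another member with probability at most $1/n$. Some fixed function does at least as well.)

Let $(X^n,Y^n,Z^n,T^n,U^n,\hat X^n)$ be i.i.d. with the given law. The encoder computes $T^n$ and $U^n$ from $X^n$. It sends $W=(W_1,W_2)$, where $W_1$ is a Slepian-Wolf index of $T^n$ given $Y^n$, and $W_2$ is one of $U^n$ given $(T^n,Y^n)$. The rate tends to
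$$H(T|Y)+H(U|T,Y)=H(U|Y)=I(X;U|Y).$$

We have $H(W_2)\le nH(U|T,Y)+o(n)$, while Fano's inequality gives $H(W_2|T^n,Y^n)\ge nH(U|T,Y)-o(n)$. Hence $I(W_2;T^n,Y^n)=o(n)$, and
$$\begin{aligned}
H(\hat X^n|W,Z^n)&\overset{(a)}\ge H(\hat X^n|T^n,Z^n)-I(W_2;T^n,Y^n,\hat X^n,Z^n)\\
&=nH(\hat X|T,Z)-I(W_2;\hat X^n,Z^n|T^n,Y^n)-o(n)\\
&\overset{(b)}\ge nH(\hat X|T,Z)-nI(U;\hat X,Z|T,Y)-o(n).
\end{aligned}$$
Here $(a)$ holds because $W_1$ is a function of $T^n$, and $(b)$ because $W_2$ is a function of $U^n$. By (5), the last line is $n\Phi-o(n)$.

The decoder estimates $T^n$ and then $U^n$, and applies $P_{\hat X|U,Y}$ symbol by symbol. Couple its output $\tilde X^n$ with $\hat X^n$ so that they agree whenever $U^n$ is decoded correctly. Then $\Pr(\tilde X^n\ne\hat X^n)=o(1)$, so the distortion tends to $\bar d$. Replacing $\hat X^n$ by $\tilde X^n$ lowers the equivocation by at most $H(\hat X^n|\tilde X^n)$, which is $o(n)$ by Fano's inequality. ∎

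## Appendix C: Proof of Lemma 2

Let $\xi=(\xi_b)_{b\in\mathcal B}$ be independent exponential random variables of mean one, independent of $A$. Following [11], define
$$S(a)=\arg\min_b\frac{\xi_b}{p(b|a)},\qquad B=S(A),\qquad M=\frac{\xi_B}{p(B|A)},$$
where a ratio with zero denominator is infinite. Given $A=a$, the ratios are independent exponentials whose rates $p(b|a)$ sum to one. Thus
$$\Pr(B=b,\,M>m\,|\,A=a)=p(b|a)e^{-m}.$$
So $(A,B)$ has the required law, and $M$ is exponential of mean one. In particular,
$$E\log\xi_B=E\log M-H(B|A)\le-H(B|A).$$

The conditional law of $B$ given $\xi$ is $p(\cdot|S)$. Jensen's inequality now gives
$$(1-\eta)H(B|A)-I(S;B)\le E\log\frac{p(B)\,\xi_B^{\eta-1}}{p(B|S)}\le\log\sum_bp(b)\,E\,\xi_b^{\eta-1}\le\log\frac1\eta .$$
For the last step, integration by parts gives $E\,\xi_b^{\eta-1}=E\,\xi_b^{\eta}/\eta$, and $E\,\xi_b^\eta\le1$ by concavity. ∎

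## Appendix D: Proof of Propositions 2 and 3

*Inner bound.* Use the construction of Appendix A with $T$ constant. For each value of $S$, compress i.i.d. copies of $\mathbf U$ without side information, and apply $P_{\hat X|U,Y}$ to the decoded symbols. These symbols depend on $W$ alone, so the decoder is memoryless, and hence causal. Time-sharing preserves this property.

The message is a function of the $U$-sequence, and decoding errors are handled as in Appendix B. Averaging over $S$ and using (7), we achieve distortion $k\bar d$ per block, with rate and equivocation
$$H(\mathbf U|S)=I(\mathbf X;\mathbf U|S)\le kI(X;U)+c_k,\qquad H(\hat{\mathbf X}|\mathbf U,\mathbf Z,S)\ge kH(\hat X|U,Z)-c_k .$$
Divide by $k$ and let $k\to\infty$.

*Outer bounds.* Take $U_i=W$ for a memoryless decoder and $U_i=(W,Y^{i-1})$ for a causal one, with $T$ constant. In each case the Markov chains required by (1) hold, and
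$$\log|\mathcal W|\ge I(W;X^n,Y^n)=\sum_iI(W,X^{i-1},Y^{i-1};X_i,Y_i)\ge\sum_iI(U_i;X_i).$$
Also, $H(\hat X^n|W,Z^n)\le\sum_iH(\hat X_i|W,Z_i)$. With $U=(Q,U_Q)$, this sum equals $nH(\hat X|U,Z)$ in the memoryless case. In the causal case it is at most $nH(\hat X|Z)=nH(\hat X|T,Z)$. Appendix F completes the proof. ∎

## Appendix E: Proof of Proposition 4

*Inner bound.* Use the code of Appendix A with $T$ constant. Its rate and distortion were found there. By the coupling in Appendix B, its equivocation per block at the helper tends to
$$H(\hat{\mathbf X}|\mathbf Y,S)=H(\hat{\mathbf X}|\mathbf X,\mathbf Y,S)+I(\mathbf X;\hat{\mathbf X},S|\mathbf Y)\ge kH(\hat X|U,Y)+kI(X;\hat X|Y).$$
We used that $S$ is independent of $(\mathbf X,\mathbf Y)$ and that $(S,\mathbf X)$ determines $\mathbf U$.

*Outer bound.* Let $U_i=(W,X^{i-1},Y^{n\setminus i})$. The Markov chains hold as in Appendix A. Since $W$ is a function of $X^n$,
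$$H(\hat X^n|Y^n)\le I(W;X^n|Y^n)+H(\hat X^n|W,Y^n).$$
The first term equals $\sum_iI(X_i;U_i|Y_i)$ and is at most $\log|\mathcal W|$. The second is at most $\sum_iH(\hat X_i|U_i,Y_i)$. Put $U=(Q,U_Q)$ and apply Appendix F. This gives (2) and $\Delta\le H(\hat X|U,Y)+I(X;U|Y)$, which is the outer bound with $V=U$. ∎

## Appendix F: Cardinality Bounds

We use Carathéodory's theorem: a convex combination of points in $\mathbb R^m$ is a convex combination of at most $m+1$ of them.

Take a nested law, and keep the kernels $P_{X|U=u}$ and $P_{\hat X|U=u,Y}$ of each letter $u$ fixed. Any reweighting of the letters that preserves $P_X$ also preserves the form (1) and nestedness.

1. For each $t$, reweight $P_{U|T=t}$ while preserving $P_{X|T=t}$ and the averages of $H(X|Y,U=u)$, $E[d(F(X,Y),\hat X)|U=u]$, and $H(\hat X,Z|Y,U=u)$. These are $|\mathcal X|+2$ numbers, so $|\mathcal X|+3$ letters suffice. Since $P_{X|T=t}$ determines $H(Y|T=t)-H(Z|T=t)$, the value of $\Psi$ is unchanged.
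2. With $P_{U|T}$ now fixed, $P_X$, $H(X|U,Y)$, $\bar d$, and $\Psi$ are linear in $P_T$. So $|\mathcal X|+3$ letters $t$ suffice to preserve them.

Thus $I(X;U|Y)$, $\bar d$, and $\Psi$ are attained with $|\mathcal T|\le|\mathcal X|+3$ and $|\mathcal U|\le(|\mathcal X|+3)^2$. Nested laws on these alphabets form a compact set on which the three quantities are continuous. We may therefore let $\delta\to0$ along a convergent subsequence.

For Propositions 3 and 4, one reweighting of $P_U$ onto $|\mathcal X|+3$ letters preserves $P_X$ and the rate, distortion, and equivocation expressions obtained in Appendices D and E. For Proposition 2, preserve $P_{X,Y,Z,\hat X}$ and $H(X|U)$, which bounds $|\mathcal U|$ independently of $n$. The same compactness argument then removes $\delta$. ∎

## References

[1] K. Kittichokechai, T. J. Oechtering, and M. Skoglund, "Lossy source coding with reconstruction privacy," arXiv:1402.4308, 2014.

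[2] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, pp. 1–10, 1976.

[3] N. Merhav, "On joint coding for watermarking and encryption," *IEEE Trans. Inf. Theory*, vol. 52, pp. 190–205, 2006.

[4] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," arXiv:1305.3905, 2013.

[5] V. Prabhakaran and K. Ramchandran, "On secure distributed source coding," in *Proc. IEEE Inf. Theory Workshop*, 2007, pp. 442–447.

[6] D. Gündüz, E. Erkip, and H. V. Poor, "Secure lossless compression with side information," arXiv:0803.1195, 2008.

[7] J. Villard and P. Piantanida, "Secure multiterminal source coding with side information at the eavesdropper," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

[8] K. Kittichokechai and G. Caire, "Privacy-constrained remote source coding," arXiv:1605.01880, 2016.

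[9] H. Ghourchian, P. A. Stavrou, T. J. Oechtering, and M. Skoglund, "Secure source coding with side-information at decoder and shared key at encoder and decoder," arXiv:2109.01613, 2021.

[10] O. Günlü, R. F. Schaefer, H. Boche, and H. V. Poor, "Secure and private source coding with private key and decoder side information," arXiv:2205.05068, 2022.

[11] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, pp. 6967–6978, 2018.

[12] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, pp. 438–449, 2010.

[13] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[14] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

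[15] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, pp. 471–480, 1973.
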